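# Plan Reuse with Skipped Steps: Causal Graphs and the W-Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A stored plan can be adapted to a new task by inserting a few steps. De Haan, Roubickova and Szeider proved that, when inapplicable steps are skipped, this problem is W[P]-complete, even if the number of insertions and the size of the set of insertable actions are both parameters. We determine how far this lower bound extends when the causal graph is restricted.

The lower bound already holds for Boolean variables on a directed path. For bounded domain size and any subgraph-closed class of causal graphs, it holds if paths or strongly connected components are unbounded. In all other cases the problem lies in W[SAT]. If the domain bound is at least six, every such class gives a problem that is fixed-parameter tractable or complete for W[2], W[SAT] or W[P].

For Boolean variables and acyclic graphs we obtain a finer classification, assuming a constant bound on either the number of preconditions per action or the number of insertable actions. The problem is then fixed-parameter tractable, W[P]-complete, or W[$t$]-complete for a number $t\ge2$ given by a graph invariant. Every $t\ge 2$ occurs.

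## 1 Introduction

Case-based planners solve a new task by modifying a plan that they have seen before. De Haan, Roubickova and Szeider (2013) asked whether this is tractable when the modification is small. They considered four parameters. The first (L) is the number of added *glue steps*. The others are the numbers of actions (A), variables (V) and values (D) that these steps may use.

If glue is added only at the two ends of the stored plan, the parameter A alone gives fixed-parameter tractability. If glue may be inserted anywhere, the problem is called PlanMod, and their Theorem 6 shows that it is W[P]-complete for all four parameters together.

Their reduction builds a Boolean circuit into the causal graph of the planning instance. One may therefore hope that reuse is easier when the variables depend on each other in a simpler way. We show when this is so, and by how much.

**New Contribution.** We work in the model of de Haan et al., in which an inapplicable step leaves the state unchanged. We prove three results.

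- W[P]-hardness holds for a chain of Boolean switches in which planning from scratch is trivial. The task depends only on the length of the chain, so the stored plan carries all the hardness (Theorem 1).
- For Boolean variables and subgraph-closed classes of acyclic graphs of bounded depth, an invariant that we call the *grade* gives the exact level of the problem in the W-hierarchy. Here we assume a constant bound on the number of preconditions per action or on the number of glue actions (Theorem 2).
- For bounded domain size and arbitrary subgraph-closed classes, we locate the boundary of tractability (unless FPT = W[2]) and the boundary of W[P]-hardness (unless W[SAT] = W[P]). With a domain bound of six or more, the classification is complete (Theorem 3).

All lower bounds use a single glue action, which has no precondition and sets one Boolean variable. Table 1 shows some consequences.

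| Causal graphs (with their subgraphs) | Boolean, bounded preconditions | Boolean, bounded number of glue actions | Domain bound $d\ge6$ |
|---|---|---|---|
| inverted forks | FPT | FPT | FPT |
| polytrees of depth $\le h$ | W[2] | W[2] | W[2] |
| kites with tail $e$ (Example 1) | W[$e+2$] | W[$e+3$] | W[SAT] |
| acyclic graphs of depth $\le h$ | W[$h+1$] | W[$2h$] | W[SAT] |
| directed paths | W[P] | W[P] | W[P] |

*Table 1: Results for fixed $h\ge2$ and $e\ge0$. Entries other than FPT denote completeness.*

## 2 Preliminaries

**Planning.** A planning instance $\Pi=(V,I,G,A)$ consists of finite-domain variables $V$, an initial state $I$, a partial state $G$ called the goal, and a set $A$ of actions. An action is a pair $(\mathrm{pre}\Rightarrow\mathrm{post})$ of partial states. If the current state agrees with pre, the action writes the values in post. Otherwise it is *skipped* and nothing changes. A sequence of actions is a solution if it leads from $I$ to a state that agrees with $G$.

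The *causal graph* has vertex set $V$. It has an arc $(u,v)$, for $u\ne v$, if some action in $A$ mentions $u$ and writes $v$. We then call $u$ a *parent* of $v$. If this graph is acyclic, each action writes at most one variable.

The *depth* of a digraph is the largest number of arcs on a simple directed path. We write $\mathrm{Desc}(Z)$ for the set of vertices reachable from $Z$, including $Z$. A *fork* is a star directed away from its centre, and an *inverted fork* is one directed towards it.

A class of digraphs is *monotone* if it is closed under isomorphisms and subgraphs and contains a nonempty graph. It is *shallow* if some constant $h$ bounds both the depth of its graphs and the size of their strongly connected components.

**Plan Reuse.** We study the following problem, which is {L,V,D,A}-PlanMod in the notation of de Haan et al.

> **PlanMod**
>
> *Instance:* a planning instance $\Pi$, a stored plan $c\in A^*$, a set $A'\subseteq A$ of glue actions, and an integer $M$.
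>
> *Parameter:* the sum $k$ of $M$, $|A'|$, and the numbers of variables and values mentioned in $A'$.
>
> *Question:* can a solution be obtained by inserting at most $M$ occurrences of actions from $A'$ into $c$?

$\mathrm{PlanMod}_d(\mathcal C)$ is the restriction to domains of size at most $d$ and causal graphs in $\mathcal C$. Membership in $\mathcal C$ is a promise, and we do not assume that $\mathcal C$ is computable.

**Parameterized Complexity.** We use fpt-reductions and the classes
$$\mathrm{FPT}\subseteq \mathrm W[1]\subseteq \mathrm W[2]\subseteq\dots\subseteq \mathrm{W[SAT]}\subseteq\mathrm{W[P]}.$$
See Flum and Grohe (2006) for definitions.

A propositional formula of *depth* 1 is a conjunction or a disjunction of literals. A formula of depth $j+1$ is a conjunction of disjunctions of depth $j$, or a disjunction of conjunctions of depth $j$. Connectives may have a single argument, so formulas can be padded to greater depth. The *weight* of an assignment is its number of true variables.

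> **Bounded-weight satisfiability** asks for a satisfying assignment of weight at most $M$, where $M$ is the parameter. It is W[P]-hard for circuits, W[SAT]-hard for formulas, and W[$t$]-hard for conjunctions of depth $t\ge2$.

The last two facts are usually stated for weight exactly $M$. In that form, W[$t$]-hardness holds with only positive literals for even $t$, and with only negative literals for odd $t$ (Downey and Fellows 1995; Flum and Grohe 2006, Chapter 7). With positive literals and at least $M$ variables, the two versions coincide.

In the other cases, replace each variable $y$ by $\bigvee_{i\le M}y^{(i)}$. Add the clauses $\bigvee_y y^{(i)}$ for all $i$, and $\neg y^{(i)}\vee\neg y^{(i')}$ for all $y$ and $i\ne i'$. For odd $t$ the depth does not grow, because $\neg y$ becomes a conjunction inside a conjunction.

For upper bounds we use first-order logic. A sentence is in $\Sigma_{t,u}$ if it is in prenex form with $t$ alternating quantifier blocks, of which the first is existential and the others have length at most $u$.

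> **Model checking** for $\Sigma_{t,u}$ on finite relational structures, parameterized by the sentence, is in W[$t$] for all fixed $t$ and $u$. The vocabulary may be part of the input (Flum and Grohe 2005).

## 3 Related Work

The closest result is Theorem 6 of de Haan et al. (2013). We use their W[P] upper bound throughout. We also use their idea of encoding an assignment by the places at which one switch is turned on. Nebel and Koehler (1995) had shown in the classical setting that conservative plan modification can be harder than plan generation.

Causal graphs have mostly been studied for planning from scratch. Chen and Giménez (2010) classified classes of causal graphs by the size of their components. Giménez and Jonsson (2009) proved NP-hardness on paths with domain size five, by passing a message along the path as a sequence of values. Theorem 1 combines this idea with the crossover technique for planar circuits (Goldschlager 1977).

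Bäckström et al. (2012) used first-order model checking to show that planning, parameterized by plan length, lies in W[2]. Our upper bounds follow that method, but must handle a stored plan of unbounded length. The W[SAT] lower bound applies the theorem of Barrington (1989).

Natural complete problems for the higher levels of the W-hierarchy are rare (Downey and Thilikos 2011). In database theory, Hannula (2026) recently obtained hardness results for the complements of all levels. We know of no earlier classification of plan reuse by causal graphs.

## 4 Parameterized Complexity of Reuse over Causal Graphs

### Reusing a plan in a chain of switches

The *switch chain* has Boolean variables $x_0,\dots,x_\ell$, all initially 0, and the goal $x_\ell\mapsto1$. Its actions are
$$\mathrm{on}_i=(x_{i-1}\mapsto1\Rightarrow x_i\mapsto1),\qquad \mathrm{off}_i=(x_{i-1}\mapsto1\Rightarrow x_i\mapsto0),$$
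where the precondition is omitted for $i=0$. The causal graph is a directed path, and each value has a unique producer. Any state can be reached in at most $2\ell+2$ steps: turn everything on from left to right, then turn off the unwanted switches from right to left.

**Theorem 1.** *PlanMod is W[P]-complete on switch chains with $A'=\{\mathrm{on}_0\}$.*

*Proof.* We reduce from bounded-weight satisfiability for a circuit with $n$ inputs, keeping the bound $M$. Consider three operations on a row of bits:

- *negate* an entry;
- *split* an entry $a$ into two entries $\neg a,\neg a$;
- *merge* adjacent entries $a,a'$ into $a\vee a'$.

Together they give duplication of an entry and conjunction of neighbours. With $z=\neg(a\wedge a')$, they give exclusive or:
$$(a,a')\to(a,z,a')\to(a\wedge z,\ z\wedge a')\to(a\oplus a').$$
Hence they give swaps: $(a,a')\to(a,a\oplus a',a')\to(a',a)$. So we can compute in polynomial time a sequence of operations that turns the input row into a row containing the output of the circuit.

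We build $c$ in stages, where stage $i$ contributes the steps that write $x_i$. Some of these steps are marked, in the order $t_0,d_1,t_1,\dots,d_m,t_m$. We say that the stage *represents* a row if $x_i=1$ after each $t_e$, and $x_i$ equals the $e$-th entry after $d_e$.

Stage 0 is $\mathrm{on}_0,(\mathrm{off}_0,\mathrm{on}_0)^n$, with its steps marked alternately $t$ and $d$.

The steps of stage $i+1$ are placed directly behind marked steps of stage $i$. We omit their subscript $i+1$ and show their marks as superscripts. First place $\mathrm{on}^t$ behind $t_0$. Then treat the entries from left to right as follows, appending to any steps already placed.

| Treatment | Steps |
|---|---|
| keep entry $e$ | $\mathrm{off}$ behind $t_{e-1}$; $\mathrm{on}^d$ behind $d_e$; $\mathrm{on}^t$ behind $t_e$ |
| negate entry $e$ | $\mathrm{off}^d$ behind $d_e$; $\mathrm{on}^t$ behind $t_e$ |
| split entry $e$ | $\mathrm{off}^d,\mathrm{on}^t,\mathrm{off}^d$ behind $d_e$; $\mathrm{on}^t$ behind $t_e$ |
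| merge entries $e,e+1$ | $\mathrm{off}$ behind $t_{e-1}$; $\mathrm{on}$ behind $d_e$; $\mathrm{on}^d$ behind $d_{e+1}$; $\mathrm{on}^t$ behind $t_{e+1}$ |

Suppose that stage $i\ge1$ represents a row. Glue steps do not write $x_i$. So steps behind a $t$-mark are applied, and steps behind $d_e$ are applied exactly if entry $e$ is 1. Each treatment starts and ends with $x_{i+1}=1$. Reading off the table, stage $i+1$ represents the transformed row.

Stage 1 keeps all entries. Each later stage performs one operation of our sequence and keeps the other entries. A final stage consists of one step $\mathrm{on}_\ell$ behind the $d$-mark of the output.

Now fix the insertions. Stage 1 reads $x_0$ exactly once between the steps $d_e$ and $t_e$ of stage 0. Let $\alpha_e$ be the value read. All its other steps see $x_0=1$. So stage 1 represents $\alpha$, and the goal is reached exactly if $\alpha$ satisfies the circuit.

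Having $\alpha_e=1$ requires an insertion between $d_e$ and $t_e$, and one insertion directly behind $d_e$ suffices. So the obtainable assignments are exactly those of weight at most $M$. ∎

### The grade of a class of acyclic graphs

When paths are short, the complexity depends on how often information from one variable can spread out and be collected again. We measure this as follows.

Fix $\delta\in\{1,2\}$. The value 1 will be used for bounded preconditions, and the value 2 for unbounded ones. Let $H$ be acyclic, let $S$ be a nonempty set of vertices, and let $b\ge2$ be a *threshold*. In topological order, define the *rank* of $v$ as the least nonnegative integer that is

- **(R0)** at least 1, if $v\in S$;
- **(R1)** at least $j+1$, if some parent of $v$ has rank $j\ge2$;
- **(R2)** at least $j+\delta$, if at least $b$ parents of $v$ have rank at least $j\ge1$.

Vertices of rank 1 lie in $S$, and vertices of positive rank lie in $\mathrm{Desc}(S)$. The definition also gives the following fact.

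> $(*)$ If $v$ has rank $j\ge2$, then all its parents have smaller rank. Moreover, $v$ has a parent of rank $j-1\ge2$, or at least $b$ parents of rank exactly $j-\delta\ge1$.

Let $\mathrm{gr}_b(H,S)$ be the largest rank, increased by one if at least $b$ vertices attain it. The *grade* of a shallow monotone class $\mathcal C$ of acyclic graphs is
$$g_\delta(\mathcal C)=\min_{b\ge2}\ \max_{H\in\mathcal C,\ r\in V(H)}\mathrm{gr}_b(H,\mathrm{Desc}(r)).$$

**Example 1.** Inverted forks have grade 1. Forks have grade 2. So do polytrees of depth at most $h$, for $h\ge1$, because no vertex has two parents in $\mathrm{Desc}(r)$.

A *kite with tail $e$* consists of a root, any number of children of the root, one common child of these, and a path of $e$ further arcs starting there. In a wide kite the common child has rank $1+\delta$, and each tail arc adds one. So these kites and their subgraphs have grade $e+1+\delta$.

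In general, if the longest path from $r$ to $v$ has $i\ge1$ arcs, then $v$ has rank at most $1+\delta(i-1)$. Wide layers with all arcs between consecutive layers attain this bound. So the acyclic graphs of depth at most $h\ge1$ have grade $2+\delta(h-1)$. In particular, the grade is always finite.

**Lemma 1.** *If $S=S_1\cup\dots\cup S_z$ with all $S_i$ nonempty, then $\mathrm{gr}_{zb}(H,S)\le\max_i\mathrm{gr}_b(H,S_i)$.*

*Proof.* We give each vertex an index $i$ such that its rank for $(S_i,b)$ is at least its rank for $(S,zb)$. This is immediate for ranks 0 and 1.

For higher ranks, use induction and $(*)$. In the first alternative, take the index of the parent. In the second, take an index shared by $b$ of the $zb$ parents.

Finally, if $zb$ vertices attain the largest rank, then $b$ of them share an index. ∎

A reduction must find graphs of high grade inside $\mathcal C$. Ramsey's theorem allows this without any access to the class.

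**Lemma 2.** *Let $\mathcal C$ be a shallow monotone class of acyclic graphs with $g_\delta(\mathcal C)\ge t\ge2$. Given $b\ge2$, one can compute in time polynomial in $b$ a graph $H\in\mathcal C$, a vertex $r$, and a set $S$ of vertices at one common positive distance from $r$, such that $\mathrm{gr}_b(H,S)\ge t$.*

*Proof.* Let $h$ bound the depth. For each $n\ge2$, choose $H_n\in\mathcal C$ and a vertex $r$ with $\mathrm{gr}_n(H_n,\mathrm{Desc}(r))\ge t$. Delete the vertices outside $\mathrm{Desc}(r)$.

Define maps $\pi_1,\dots,\pi_n$ on the vertices. All of them fix $r$. They send any other vertex of rank 1 to an arbitrary parent. They send a vertex of higher rank to the parents given by $(*)$: all to the same parent in the first alternative, and to $n$ distinct parents in the second.

Let $u_1,\dots,u_n$ be vertices of largest rank, chosen distinct if possible and all equal otherwise. For $0\le e\le h$, put
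$$f(i_0,\dots,i_e)=\pi_{i_e}(\cdots\pi_{i_1}(u_{i_0})\cdots).$$
For $e=h$ this vertex is $r$, by the bound on the depth.

For $X\subseteq\{1,\dots,n\}$ with $|X|\ge2$, let $H_n[X]$ be the subgraph induced by the values of $f$ on words over $X$. It is closed under $\pi_i$ for all $i\in X$, so all its vertices are reachable from $r$ within it. By induction, their ranks in $H_n[X]$ for threshold $|X|$ are at least their original ranks. By the choice of the $u_i$,
$$\mathrm{gr}_{|X|}(H_n[X],\mathrm{Desc}(r))\ge t.$$

Now colour each subset $Y\subseteq\{1,\dots,n\}$ of size $2h+2$. Name its elements by their positions in increasing order. The colour records, for each ordered pair of words over $Y$ of lengths between 1 and $h+1$, whether their $f$-values are equal and whether they form an arc. The number of colours depends only on $h$.

By Ramsey's theorem, monochromatic sets $X$ of arbitrarily large size exist as $n$ grows. Some colour $\chi$ occurs for infinitely many sizes, and hence, by taking subsets, for every size at least $2h+2$. We build $\chi$ into the algorithm.

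Two words use at most $2h+2$ letters in total. Thus $\chi$ and $|X|$ determine $H_n[X]$ and $r$ up to isomorphism, and the graph can be written down in time $|X|^{O(h)}$. It lies in $\mathcal C$ by monotonicity.

Take $|X|=(h+1)b$. Apply Lemma 1 to the at most $h+1$ distance layers around $r$, repeating a layer if necessary. Some layer $S$ has $\mathrm{gr}_b(H,S)\ge t$, and we find it by computing ranks. It is not $\{r\}$, since $\mathrm{gr}_b(H,\{r\})=1$. ∎

### Lower bounds from the grade

Our stored plans have two parts. The first converts the insertions into stored truth values, and the second evaluates a formula. To *copy* $u$ to $v$ means to apply $(\emptyset\Rightarrow v\mapsto0)$ and then $(u\mapsto1\Rightarrow v\mapsto1)$. This reads $u$ exactly once.

Let $\mathcal C$ be as in Lemma 2. Let $\Phi$ be a nonempty set of at most $m$ formulas of depth 1 over $y_1,\dots,y_n$. Apply Lemma 2 with $b=m^2$, and take ranks with respect to the resulting $S$. The root $r$ has rank 0. We call the vertices of rank 1 *cells*.

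We label the cells with members of $\Phi$. Consider the set of all cells and, for each vertex, the set of its parents that are cells. We require that each of these sets contains every label if it has at least $b$ members.

Under a random labelling, the expected number of pairs of such a set and a missing label is at most $(|V(H)|+1)\,m\exp(-m)$. Since $|V(H)|$ is polynomial in $m$, this is less than 1 once $m$ exceeds a constant, which we may assume. The method of conditional expectations finds a suitable labelling in polynomial time.

The variables are the vertices of $H$. The only glue action is $(\emptyset\Rightarrow r\mapsto1)$. Cells labelled with conjunctions start at 1, and all other variables start at 0.

**Lemma 3.** *One can compute in polynomial time a plan* Load*, whose actions have at most one precondition and induce only arcs of $H$, with the following properties.*

1. *For every assignment $\alpha$ of weight at most $M$, some choice of at most $M$ insertions leaves each cell with the value of its label under $\alpha$.*
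2. *For every choice of at most $M$ insertions, some assignment of weight at most $M$ satisfies the labels of all cells that end with value 1.*

*Proof.* Load has one round for each $y_i$. The round begins with $(\emptyset\Rightarrow r\mapsto0)$. It then performs one *probe* for each positive occurrence of $y_i$ in the label of a cell. After that it performs one probe for each negative occurrence.

A probe for cell $u$ copies $r$ along a shortest path towards $u$, stopping at the predecessor $u'$ of $u$ (possibly $u'=r$). The vertices written so far are closer to $r$ than $S$ is, so they are not cells. One more action treats the value of $u'$ as the value of $y_i$. If the label is a disjunction, this action sets $u$ to 1 when the literal is true. If the label is a conjunction, it sets $u$ to 0 when the literal is false.

For property 1, insert the glue action directly after the reset in each round $i$ with $\alpha(y_i)=1$.

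For property 2, let $\alpha(y_i)$ be the value of $r$ directly after the last positive probe of round $i$, or 0 if there is none. Each true variable requires an insertion in its own round. Within a round, $r$ can only change from 0 to 1 after the reset. So every literal that a probe finds true is true under $\alpha$. Labels are monotone in their literals, which gives the claim. ∎

**Proposition 1.** *Let $\mathcal C$ be a shallow monotone class of acyclic graphs with $g_\delta(\mathcal C)\ge t\ge2$. Then $\mathrm{PlanMod}_2(\mathcal C)$ is W[$t$]-hard with one glue action. For $\delta=1$, this holds with at most one precondition per action.*

*Proof.* Let $(F,M)$ be an instance of bounded-weight satisfiability, where $F$ is a conjunction of depth $t$. Use the construction above, with $m$ at least the size of $F$ and with $\Phi$ the set of its subformulas of depth 1.

Let $v$ have rank $j\ge2$. Let $\varphi$ be a formula of depth $j$, built over $\Phi$ with fan-in at most $m$. We define a plan $\mathrm{Eval}(v,\varphi)$ that evaluates $\varphi$ into $v$, reading each subformula of depth 1 from a cell with that label. Apart from $v$, it writes only vertices whose rank is at least 2 and less than $j$.

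We describe the case $\varphi=\bigvee_i\varphi_i$. For a conjunction, exchange the values 0 and 1. The plan first sets $v$ to 0. It then handles each $\varphi_i$ by the first of the following cases that applies. By $(*)$, one of them does.

- *The vertex $v$ has a parent $u$ of rank $j-1\ge2$.* Run $\mathrm{Eval}(u,\varphi_i)$ and apply $(u\mapsto1\Rightarrow v\mapsto1)$.
- *We have $\delta=1$ and $j=2$.* Then at least $b$ parents of $v$ are cells. Apply $(u\mapsto1\Rightarrow v\mapsto1)$ for one labelled $\varphi_i$.
- *We have $\delta=2$, and at least $b$ parents have rank $j-2$.* Write $\varphi_i=\psi_1\wedge\dots\wedge\psi_e$. If $j=3$, choose parents $u_1,\dots,u_e$ that are cells with these labels. Otherwise choose distinct parents $u_1,\dots,u_e$ of rank $j-2$ and run each $\mathrm{Eval}(u_a,\psi_a)$. These runs preserve each other's results, because the $u_a$ have equal rank. Then apply $(u_1\mapsto1,\dots,u_e\mapsto1\Rightarrow v\mapsto1)$.

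The length of this plan is linear in the size of $\varphi$. It does not mention $r$, so insertions cannot affect it.

The stored plan begins with Load. If some vertex $v$ has rank at least $t$, pad $F$ to that depth, append $\mathrm{Eval}(v,F)$, and take the goal $v\mapsto1$.

Otherwise at least $b$ vertices have rank $t-1$. For $t>2$, evaluate the conjuncts of $F$ into distinct such vertices. For $t=2$, choose one cell labelled with each conjunct. The goal requires all chosen vertices to be 1.

Let $A$ consist of the actions used and the glue action. The causal graph is then a subgraph of $H$. If $F$ has a satisfying assignment of weight at most $M$, property 1 of Lemma 3 gives a solution. The converse follows from property 2, since the evaluation is monotone in the values of the cells. ∎

### Matching upper bounds

We first turn insertion into selection. Add an action without effect to $A'$. In every gap of $c$, including its two ends, place $M$ copies of a list of $A'$ as *optional* steps. The steps of $c$ are *mandatory*. Number all steps $1,\dots,N$.

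The question is now whether we can select optional steps $x_1<\dots<x_M$ so that the *active* steps, meaning the mandatory and the selected ones, form a solution. *Moment* $s$ is the moment just before step $s$, and moment $N+1$ is the end.

Let $Z$ be the set of variables written by glue actions. Then $|Z|\le k$, and we may assume $Z\ne\emptyset$. We call the variables outside $\mathrm{Desc}(Z)$ *inert*. An action that writes an inert variable is not a glue action and mentions only inert variables. So the values of inert variables at all moments are independent of the selection, and we precompute them.

A class has *bounded reach* if $|\mathrm{Desc}(r)|$ is bounded over all vertices $r$ of its graphs.

**Observation 1.** *For fixed $d$, if $\mathcal C$ has bounded reach, then $\mathrm{PlanMod}_d(\mathcal C)$ is in FPT.*

*Proof.* The set $\mathrm{Desc}(Z)$ has $d^{O(k)}$ states. Search the triples consisting of a moment, the number of steps selected so far, and such a state. ∎

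For the other bounds we build a relational structure with universe $\{0,\dots,N+1\}\cup V$, which includes the order on the numbers. All relations will have arity at most three and be computable in fpt time. Their number, and the length of all formulas, will be bounded by a computable function of $k$.

The leading existential block of our sentence contains $x_1,\dots,x_M$, constrained to be increasing optional steps. Further variables in this block, fixed by unary relations, name $x_0=0$ and $N+1$.

We take all domains to be subsets of $\{0,\dots,d-1\}$. Let $K(v)$ be the set of vertices in $\mathrm{Desc}(Z)$ from which $v$ is reachable. It is empty if $v$ is inert.

**Lemma 4.** *Let $d$ be fixed and let $\kappa$ be bounded by a computable function of $k$. For each value $\beta$ there is a quantifier-free formula $\mathrm{loc}^\beta(v,s)$, also using $x_0,\dots,x_M$, which for all $v$ with $|K(v)|\le\kappa$ says that $v$ has value $\beta$ at moment $s$.*

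*Proof.* An action that writes a variable in $K(v)$ mentions only variables that are inert or in $K(v)$. So $K(v)$ can be simulated on its own. Encode its states by $q\in\{0,\dots,d-1\}^\kappa$, and let $\mathrm{Init}_q(v)$ say that $q$ is its initial state.

Suppose that $K(v)$ is in state $q$ after step $s$, and run the mandatory steps strictly between $s$ and $s'$. Let $R^\beta_q(v,s,s')$ say that $v$ then has value $\beta$. Let $T_{q,q'}(v,s,s')$ say that running step $s'$ as well gives state $q'$. We define $\mathrm{loc}^\beta(v,s)$ as
$$\bigvee_{i=0}^{M}\ \bigvee_{q_0,\dots,q_i}\Big(x_i<s\le x_{i+1}\ \wedge\ \mathrm{Init}_{q_0}(v)\ \wedge\ \bigwedge_{e=1}^{i}T_{q_{e-1},q_e}(v,x_{e-1},x_e)\ \wedge\ R^\beta_{q_i}(v,x_i,s)\Big),$$
omitting the comparison with $x_{M+1}$. In a true disjunct, $q_e$ is the state of $K(v)$ after step $x_e$, which proves correctness. ∎

**Theorem 2.** *Let $\mathcal C$ be a monotone class of acyclic graphs and let $p\ge1$ be fixed. Consider $\mathrm{PlanMod}_2(\mathcal C)$ under one of these restrictions:*

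- *($\delta=1$) every action has at most $p$ preconditions;*
- *($\delta=2$) there are at most $p$ glue actions.*

*If $\mathcal C$ has unbounded depth, the problem is W[P]-complete. Otherwise let $t=g_\delta(\mathcal C)$. The problem is in FPT if $t=1$, and W[$t$]-complete if $t\ge2$.*

*Proof.* A monotone class of unbounded depth contains all directed paths, so Theorem 1 applies. Otherwise let $h$ bound the depth, and let $b$ attain the minimum in the definition of the grade.

If $t=1$, every set $\mathrm{Desc}(r)$ has fewer than $b$ vertices, and Observation 1 applies. For $t\ge2$, hardness is Proposition 1. It remains to prove membership in W[$t$].

Take ranks with respect to $\mathrm{Desc}(Z)$ and the threshold $B=|Z|b$. By Lemma 1, all ranks are at most $t$, and fewer than $B$ vertices have rank $t$. The vertices of rank 0 are the inert ones.

If $v$ has rank 1, then by (R1) all of $K(v)$ has rank 1. By (R2), each member of $K(v)$ has fewer than $B$ parents in $K(v)$. Hence $|K(v)|\le B^h$, and Lemma 4 covers all variables of rank at most 1.

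We may assume that no action has a precondition on the variable that it writes. Since variables are Boolean, such a precondition can either be dropped or makes the action ineffective. We also regard 0 as an always active step, without preconditions, that writes the initial state.

Call a formula an $\exists_j$-formula or a $\forall_j$-formula if it has a prenex form with $j$ alternating blocks, starting with the indicated quantifier. Blocks may be empty, and their lengths must be bounded independently of the instance, and in particular of $k$. Both classes are closed under conjunctions and disjunctions of constantly many formulas.

For $1\le j\le t$, we construct $\forall_j$-formulas $\mathrm{val}^\beta_j(v,s)$ which, for $v$ of rank at most $j$, say that $v$ has value $\beta$ at moment $s$. Note that $\neg\mathrm{val}_j^{1-\beta}$ says the same as an $\exists_j$-formula. We start with $\mathrm{val}^\beta_1=\mathrm{loc}^\beta$.

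Let $j\ge2$, and let step $y$ write a variable whose rank lies between 2 and $j$. By $(*)$, its preconditions concern variables of rank at most $j-1$. Call a precondition *critical* if this rank is exactly $j-1$. The number of critical preconditions is bounded by a constant. For $\delta=1$ it is at most $p$. For $\delta=2$ it is less than $B\le pb$, by (R2).

We express "step $y$ is active and applicable" by a formula $\mathrm{fire}(y)$ with three parts.

- Being active is quantifier-free.
- For $j=2$, the noncritical preconditions concern inert variables, so their truth is a precomputed unary relation on $y$. For $j\ge3$, we check them with one universal quantifier over their variables, followed by $\mathrm{val}_{j-2}$. This is a $\forall_{j-2}$-formula.
- We store the variable and the value of the $i$-th critical precondition of $y$, if there is one, in relations indexed by $i$ and the value. The variable is unique, so either quantifier can retrieve it. Using the matching form of $\mathrm{val}_{j-1}$, the precondition is expressed both by an $\exists_{j-1}$-formula and by a $\forall_{j-1}$-formula.

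Thus $\mathrm{fire}(y)$ has both an $\exists_{j-1}$-form and a $\forall_{j-1}$-form. Let $W^\beta(y,v)$ say that the postcondition of step $y$ contains $v\mapsto\beta$. Define the $\forall_{j-1}$-formula
$$\mathrm{last}^\beta_j(v,s,y):=\ y<s\ \wedge\ W^\beta(y,v)\ \wedge\ \mathrm{fire}(y)\ \wedge\ \forall z\,\big((y<z<s\wedge W^{1-\beta}(z,v))\to\neg\mathrm{fire}(z)\big).$$
A variable $v$ of rank between 2 and $j$ has value $\beta$ at moment $s$ exactly if $\exists y\,\mathrm{last}_j^\beta(v,s,y)$. So we let $\mathrm{val}^\beta_j$ use $\mathrm{loc}^\beta$ if $v$ has rank at most 1, and $\forall y\,\neg\mathrm{last}^{1-\beta}_j(v,s,y)$ otherwise. This completes the induction.

It remains to express the goal. Let $G^\beta(v)$ say that $G(v)=\beta$. Goal variables of rank less than $t$ are checked by one universal quantifier followed by $\mathrm{val}_{t-1}$, which gives a $\forall_{t-1}$-formula.

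There are fewer than $B\le kb$ goal variables of rank $t$. For each of them, add to the leading block a variable $v_i$ that names it and a variable $y_i$. Then require
$$\forall v\,\forall y\,\Big(\bigvee_i(v=v_i\wedge y=y_i)\ \to\ \bigwedge_\beta\big(G^\beta(v)\to\mathrm{last}^\beta_t(v,N+1,y)\big)\Big).$$
This is also a $\forall_{t-1}$-formula. The whole sentence is therefore in $\Sigma_{t,u}$ for a constant $u$, and it holds exactly for yes-instances. ∎

Example 1 now gives the following.

**Corollary 1.** *For every $t\ge2$, PlanMod is W[$t$]-complete on Boolean instances with at most one precondition per action whose causal graph is a subgraph of a kite with tail $t-2$.*

### Cycles and larger domains

We finally drop acyclicity and both restrictions of Theorem 2. A class has *bounded confluence* if the number of parents of $v$ in $\mathrm{Desc}(r)$ is bounded over all its graphs and all vertices $r,v$. A class of bounded reach is shallow and has bounded confluence, so the following four cases are exclusive and exhaustive.

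**Theorem 3.** *Let $d\ge2$ be fixed and let $\mathcal C$ be a monotone class of digraphs. Then $\mathrm{PlanMod}_d(\mathcal C)$ is*

1. *in FPT, if $\mathcal C$ has bounded reach;*
2. *W[2]-complete, if $\mathcal C$ is shallow and has bounded confluence but unbounded reach;*
3. *W[3]-hard and in W[SAT], and W[SAT]-complete for $d\ge6$, if $\mathcal C$ is shallow and has unbounded confluence;*
4. *W[P]-complete, if $\mathcal C$ is not shallow.*

*Proof.* Case 1 is Observation 1. In Cases 2 and 3, let $h$ witness that $\mathcal C$ is shallow.

*Case 2.* Bounded depth and unbounded reach imply unbounded out-degree. So $\mathcal C$ contains all forks, and Proposition 1 gives hardness.

If $b$ bounds the confluence, every vertex has at most $kb$ parents in $\mathrm{Desc}(Z)$. Hence $|K(v)|\le(kb+1)^h$ for all $v$. By Lemma 4, the goal is expressed by
$$\forall v\bigwedge_\beta\big(G^\beta(v)\to\mathrm{loc}^\beta(v,N+1)\big).$$
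This gives a $\Sigma_{2,1}$-sentence.

*Case 3, membership.* We build a circuit of fan-in two, with one input for each optional step, that computes all values at all moments. We treat the strongly connected components in topological order. Each action writes within at most one component.

A step induces a map on the at most $d^h$ states of a component. This is a fixed map if the step is active and its preconditions outside the component hold, and it is the identity otherwise. The state at any moment is obtained by composing these maps along a balanced tree.

So each component adds depth $O(\log(N+|V|))$ to that of its predecessors. A chain of components has at most $h+1$ members. Hence the goal test has logarithmic depth and unfolds into a formula of size $(N+|V|)^{O(1)}$. We ask whether it is satisfied by an assignment of weight exactly $M$ to the inputs.

*Case 3, hardness.* For any $b$, some graph in $\mathcal C$ has vertices $r,v$ such that $v$ has at least $b+h$ parents in $\mathrm{Desc}(r)$. At least $b$ of these lie outside the component of $v$, so they are not reachable from $v$. A tree of shortest paths from $r$ to these parents therefore avoids $v$. Adding their arcs to $v$ gives an acyclic subgraph in which, for $\delta=2$, the rank of $v$ is at least 3.

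So the acyclic members of $\mathcal C$ form a class with $g_2\ge3$. Proposition 1 gives W[3]-hardness.

Now let $d\ge6$, and let $F$ be any formula over $y_1,\dots,y_n$. After balancing $F$ (Spira 1971), the theorem of Barrington (1989) gives in polynomial time a list of instructions $(i,\sigma_0,\sigma_1)$, where $\sigma_0,\sigma_1$ are permutations of $\{1,\dots,5\}$. Under an assignment $\alpha$, an instruction applies $\sigma_{\alpha(y_i)}$. The whole list applies a fixed 5-cycle $\sigma$ if $\alpha$ satisfies $F$, and the identity otherwise.

Use the construction of Lemma 3 with $\delta=2$, $t=3$ and $\Phi=\{y_1,\dots,y_n\}$. Let $v$ be the first vertex of rank at least 2 in a topological order. By $(*)$, at least $b$ of its parents are cells. Choose such parents $u_1,\dots,u_n$ labelled $y_1,\dots,y_n$. By Lemma 3, the assignments that they can hold after Load are exactly those of weight at most $M$.

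Give $v$ the domain $\{0,\dots,5\}$, and set it to 1 after Load. For each instruction $(i,\sigma_0,\sigma_1)$ and each $\beta\in\{0,1\}$, write $\sigma_\beta$ as a sequence of transpositions. Implement a transposition $(a\ a')$ by the three steps
$$(u_i\mapsto\beta,\ v\mapsto a\Rightarrow v\mapsto0),\quad(u_i\mapsto\beta,\ v\mapsto a'\Rightarrow v\mapsto a),\quad(u_i\mapsto\beta,\ v\mapsto0\Rightarrow v\mapsto a').$$
The goal $v\mapsto\sigma(1)$ is reached exactly if the stored assignment satisfies $F$.

*Case 4.* If the depth is unbounded, Theorem 1 applies. So let the depth be at most $h$, and let the strongly connected components be unbounded.

A large component then contains a vertex $u$ with many out-neighbours in that component. Each of these arcs begins a simple cycle through $u$ with at most $h+1$ vertices. We view the cycles as sequences starting at $u$. Their second vertices are distinct, so each vertex set occurs at most $h$ times.

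Apply the sunflower lemma (Erdős and Rado 1960) to the vertex sets, and then the pigeonhole principle to the positions of the core vertices. For every $n$ we obtain $n$ cycles of equal length that agree on a set $P$ of positions and are otherwise disjoint. Their union is determined by $n$, the length and $P$. One choice of length and $P$ occurs for infinitely many $n$, and hence for all $n$. So these unions lie in $\mathcal C$ and can be constructed in polynomial time.

Call the second vertices of the cycles *registers*. Each register is a child of $u$, and has a path to $u$ that avoids all other registers.

Given a circuit of NAND gates, use one register $r$ for the glue action $(\emptyset\Rightarrow r\mapsto1)$, and one further register for each node of the circuit. All variables start at 0. The stored plan has two parts.

- For each input $y$, reset $r$, copy it along its path to $u$, and copy $u$ to $y$.
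- For each gate $z$ in topological order, and each argument of $z$, copy the argument along its path to $u$ and apply $(u\mapsto0\Rightarrow z\mapsto1)$.

The goal requires the output register to be 1. The variable $r$ is read exactly once after each reset, and never in the second part. So $M$ insertions produce exactly the inputs of weight at most $M$, and the second part evaluates the circuit on them. ∎

## 5 Conclusion

We determined how far the W[P] lower bound for plan reuse extends when inapplicable steps are skipped, domains are bounded, and the class of causal graphs is closed under subgraphs. Unless W[SAT] = W[P], it holds exactly for the classes that are not shallow. Unless FPT = W[2], a class makes reuse tractable exactly if each variable can influence only boundedly many others. Between these two boundaries lie complete problems for W[SAT] and for every W[$t$] with $t\ge2$.

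Two parts of Case 3 of Theorem 3 remain without an exact level. One concerns domain bounds three to five, and Boolean instances with small cycles. The other concerns Boolean acyclic instances in which both the preconditions and the number of glue actions are unbounded. There our formulas contain conjunctions whose size depends on the parameter, which suggests a connection to the W\*-hierarchy (see Flum and Grohe 2005). Our lower bounds rely on skipped steps and do not address the variant in which every step must be applicable.
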